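\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\Pdim}{Pdim}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Hres}{\mathcal H_{\mathrm{res}}}
\newcommand{\Hpost}{\mathcal H_{\mathrm{post}}}
\newcommand{\Hchain}{\mathcal H_{\mathrm{chain}}}

\title{Do Residuals Change Complexity? Position Decides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covering bounds for residual networks have the same form as those for chain-like networks, which suggests that the placement of identity connections is immaterial. We determine the true complexity and find that placement changes it by polynomial factors. Consider $L$ ReLU blocks with $m$ hidden units each, acting on a state of fixed dimension, where the product of the weight norms in block $j$ is at most $s_j\le 1/2$. If each identity connection ends after the last ReLU of its block, then the logarithm of the covering number and the VC dimension are both $\Theta(m\sum_j j s_j)$, once this exceeds the number of parameters by a polylogarithmic factor. If it ends just before that ReLU, the former becomes $\Theta(mL\sum_j s_j)$ over a polynomial range of norms, and the latter becomes $\Theta(mL^2\log m)$. For equal norms $s$ and any state dimension up to $m$, the logarithm of the covering number is $\Theta(sLW)$ whenever $sL\ge C\log W$, where $W$ is the number of parameters. The lower bounds come from explicit networks. The main upper bound rests on a count of linear regions in which distortion and width enter additively.
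\end{abstract}

\section{Introduction}

Residual connections \cite{resnet,identity} are a standard part of deep networks, and their statistical cost is a basic question. He, Liu and Tao \cite{hlt} describe a network as a chain-like \emph{stem} to which \emph{vines} are attached. They bound its covering number by a product with one factor for each weight matrix. From the form of this product they infer that the location of a matrix does not matter, and that an identity vine, having no parameters, leaves the complexity unchanged. They caution that the vines may influence the factors of the stem, and they leave the mechanism of this cross-influence as an open problem.

Upper bounds alone cannot decide these questions. In this paper we prove matching upper and lower bounds for three networks that have the same weight matrices and the same nonlinearities, and differ only in their identity vines. Write $g_j(x)=U_j\sigma(V_jx+b_j)+c_j$ for the $j$-th of $L$ branches, with $m$ hidden units, $\|V_j\|\le1$ and $\|U_j\|\le s_j\le 1/2$. For a state of fixed dimension, in the ranges specified in Section~\ref{sec:main}, the orders of magnitude are as follows.

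\begin{center}
\begin{tabular}{llcc}
\toprule
Identity vine & Block & log covering number & VC dimension\\
\midrule
none & $\sigma(g_j(x))$ & $O(1)$ & $mL^2\log m$\\
ends after the ReLU \cite{hlt} & $x+\sigma(g_j(x))$ & $m\sum_j j\,s_j$ & $m\sum_j j\,s_j$\\
ends before the ReLU \cite{resnet} & $\sigma(x+g_j(x))$ & $mL\sum_j s_j$ & $mL^2\log m$\\
\bottomrule
\end{tabular}
\end{center}

The same identity vines can thus raise the covering number and lower the VC dimension. Moving their endpoints across one nonlinearity can change both quantities again. The middle row answers the cross-influence question for these networks:
\begin{quotation}
\emph{A block bridged by an identity vine contributes its norm multiplied by the number of parameters that precede it.}
\end{quotation}

The best earlier upper bounds that we know for this row, in the range considered, have order $W\sum_j s_j$ for the log covering number and $WL\log W$ for the VC dimension, where $W$ counts the parameters. Each can be too large by a power of $L$. The lower bounds show that no further improvement is possible beyond constants.

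Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} collects standard tools, and Section~\ref{sec:frame} defines the networks. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:end} lists what remains open.

\section{Related Works}\label{sec:related}

Bartlett, Foster and Telgarsky \cite{bft} prove spectrally normalized covering bounds, which He, Liu and Tao \cite{hlt} extend to stem-vine networks. Yun et al.\ \cite{yun} bound the Rademacher complexity of near-identity residual networks. These bounds have little or no explicit dependence on the width, but they contain a product of norms that is exponential in $\sum_js_j$. They are strongest when this sum is small. We treat the complementary range $\sum_js_j\ge C\log W$.

Long and Sedghi \cite{ls} and Graf et al.\ \cite{graf} give bounds that count parameters and depend only logarithmically on the product of norms. The upper bound in Theorem~\ref{thm:lower} is of this known type. Ou and B\"olcskei \cite{ob} and Deng et al.\ \cite{deng} obtain sharp covering bounds for feedforward ReLU networks.

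Bartlett, Harvey, Liaw and Mehrabian \cite{bhlm} prove that ReLU networks have VC dimension $O(WL\log W)$, and that this is nearly attained when the weights are unrestricted. Their lower bound refines the bit extraction method of \cite{bmm}. Our constructions also extract bits. One uses the sawtooth maps of Telgarsky \cite{telgarsky}. The other must work with invertible blocks and end with a constant margin, and for this we borrow the coding of orbits by Aubry and Abramovici \cite{aa}.

Behrmann et al.\ \cite{iresnet} use contractive branches to make residual networks invertible, and Kuehn et al.\ \cite{kuehn} study topological limits of narrow residual networks. Hanin and Rolnick \cite{hr} bound the average number of activation regions of random networks. Our count holds for all weights within the norm bounds.

Buzzi \cite{buzzi} and Kruglikov and Rypdal \cite{kr} bound the entropy of a single iterated piecewise affine map by its expansion rates. Lemma~\ref{lem:regions} is a finite-time counterpart for arbitrary sequences of homeomorphisms. Its halving argument follows the pattern used for parametric shortest paths \cite{gusfield,gr}, and charging an intersection to the smaller of two sets is a standard device in computational geometry \cite{deberg}.

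\section{Preliminary}\label{sec:prelim}

Logarithms are to base two, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. The relations $\asymp$ and $\asymp_d$ mean equality up to such factors.

Let $\cH$ be a class of real functions on the unit ball of $\R^d$. It \emph{shatters $x_1,\dots,x_n$ with margin $\gamma>0$} if for each $y\in\{\pm1\}^n$ some $F\in\cH$ satisfies $y_iF(x_i)\ge\gamma$ for all $i$. Its pseudo-dimension $\Pdim(\cH)$ is the largest $n$ for which there are points $x_i$ and thresholds $\tau_i$ such that $(\mathbf 1[F(x_i)>\tau_i])_{i\le n}$ takes all $2^n$ values. Requiring $\tau_i=0$ gives $\VC(\cH)$.

Let $\bar\cH$ consist of the functions of $\cH$ clipped to $[-1,1]$. We measure covering numbers at a constant scale:
\[
\Ent(\cH)=\sup_X\ \log\mathcal N\bigl(\bar\cH,\tfrac14,L_2(X)\bigr),
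\]
where $X$ ranges over finite samples with the uniform probability measure. As in \cite{hlt}, $\hat{\mathcal R}_\lambda(F)$ is the empirical ramp risk, that is, the sample mean of $\min\{1,(1-yF(x)/\lambda)_+\}$. For $N$ independent examples, the worst-case generalization gap is
\[
\Delta_{N,\lambda}(\cH)=\sup_{\text{distributions}}\ \mathbb E\sup_{F\in\cH}\Bigl(\Pr\{yF(x)\le0\}-\hat{\mathcal R}_\lambda(F)\Bigr).
\]
The classical pseudo-dimension bounds (see \cite{ab}) give, for $\Pdim(\cH)\ge1$ and all $\lambda>0$,
\begin{equation}\label{eq:classic}
\Ent(\cH)\le C\Pdim(\cH),\qquad \Delta_{N,\lambda}(\cH)\le C\sqrt{\Pdim(\cH)/N}.
\end{equation}
The following converse is also standard. We include its proof in Section~\ref{sec:shatter}.

\begin{lemma}\label{lem:shatter}
If $\cH$ shatters $n\ge1$ points with margin $3/4$, then $\Ent(\cH)\ge n/3$, and $\Delta_{N,\lambda}(\cH)\ge\frac12(1+3N/n)^{-1/2}$ for $0<\lambda\le3/4$.
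\end{lemma}

We use two further known facts. In both, signs take values in $\{-,0,+\}$.

\begin{lemma}[Warren; apply \cite{ab}, Theorem 8.3, to the polynomials and their negatives]\label{lem:warren}
A list of $k\ge1$ polynomials of degree at most $D\ge1$ in $w$ real variables takes at most $2(4ekD)^w$ sign vectors.
\end{lemma}

\begin{lemma}[see \cite{om}, Chapters 1 and 3]\label{lem:minors}
The set of sign vectors of $Ax+b$, for $x\in\R^d$, is determined by the signs of all minors of the matrix $(A\mid b)$.
\end{lemma}

Lemma~\ref{lem:minors} is the fact that a chirotope determines its covectors, applied after appending the row $(0,\dots,0,1)$.

\section{Three Networks in the Stem-Vine Framework}\label{sec:frame}

Throughout, the state dimension $d$, the branch width $m$, the number of blocks $L$ and the norm bounds $s_j$ satisfy
\[
m\ge d\ge4,\qquad L\ge32,\qquad 1/L\le s_j\le1/2 .
\]
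Let $\sigma$ be the coordinatewise ReLU, and let
\[
g_j(x)=U_j\sigma(V_jx+b_j)+c_j,\qquad V_j\in\R^{m\times d},\ \|V_j\|\le1,\qquad U_j\in\R^{d\times m},\ \|U_j\|\le s_j .
\]
By homogeneity, this is the same as bounding $\|U_j\|\|V_j\|$ by $s_j$. The biases, which are not written explicitly in \cite{hlt}, are unrestricted. An input $x_0$ in the unit ball is propagated by one of the rules
\begin{align*}
\Hchain:&\quad x_j=\sigma(g_j(x_{j-1})),\\
\Hres:&\quad x_j=x_{j-1}+\sigma(g_j(x_{j-1})),\\
\Hpost:&\quad x_j=\sigma(x_{j-1}+g_j(x_{j-1})).
\end{align*}
The output is $F(x_0)=v\cdot x_L+b_0$ with $|v|\le1$. The label on each line names the resulting hypothesis space.

The three networks have the same stem. In $\Hres$ the identity vines are attached as in the model of ResNet in \cite[Section 5.2]{hlt}. In $\Hpost$ each vine ends one vertex earlier, as in the original architecture \cite{resnet}. Our results are expressed through
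\[
W=dmL,\qquad S=\sum_{j=1}^Ls_j,\qquad M=\sum_{j=1}^Lj\,s_j .
\]
The number of parameters lies between $2W$ and $3W$.

We call the rule $x_j=x_{j-1}+g_j(x_{j-1})$ of \cite{identity} the \emph{plain} network.

\begin{remark}\label{rem:plain}
On a finite set of inputs, every plain network agrees with a member of $\Hres$ and with a member of $\Hpost$ that have the same matrices. Indeed, replace $c_j$ by $c_j+B\mathbf 1$ and $b_j$ by $b_j-(j-1)BV_j\mathbf 1$. For large $B$ the outer ReLU acts as the identity, the states become $x_j+jB\mathbf 1$, and $b_0$ can cancel the shift. Our constructions for $\Hres$ are plain, so all our statements about $\Hres$ also hold for plain networks.
\end{remark}

\section{Generalization Bound}\label{sec:main}

We first give a lower bound valid for all widths. We then show that it is exact for $\Hres$ when $d$ is fixed, and that the other two networks obey different laws.

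\subsection{Covering Lower Bound for Networks with Residuals}

\begin{theorem}[Lower Bound for All Widths]\label{thm:lower}
Let $\cH$ be $\Hres$ or $\Hpost$. Then $\cH$ shatters at least $c\,dmM-CW\log W$ points with margin $3/4$, and
\[
c\,dmM-CW\log W\ \le\ \Ent(\cH)\ \le\ CW(S+\log W).
\]
In particular, if $s_1\le\dots\le s_L$ and $S\ge C\log W$, then $\Ent(\cH)\asymp WS$. In contrast, $\Ent(\Hchain)\le3$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. The shattering networks satisfy the bounds on $U_j$ and $V_j$ even in Frobenius norm. The sums of their row norms, which enter the bounds of \cite{bft,hlt}, exceed those bounds by a factor of at most two.

For equal norms $s$ with $sL\ge C\log W$, the exponential product of norms can therefore be replaced by $sLW$, and by nothing of smaller order. All of this complexity disappears when the identity vines are deleted.

\subsection{Matching Covering Bound for ResNet}

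\begin{theorem}[Exact Order for Fixed State Dimension]\label{thm:upper}
We have
\[
\Pdim(\Hres)\le C_d\,m\bigl(M+L\log(mL)\log^dL\bigr).
\]
Consequently, if
\begin{equation}\label{eq:range}
M\ge C_d\,L\log(mL)\log^dL,
\end{equation}
then
\[
\Ent(\Hres)\asymp_d\VC(\Hres)\asymp_d m\sum_{j=1}^Lj\,s_j .
\]
\end{theorem}

For example, fix $d$, $m$ and $0\le\alpha<1$, and let $s_j=L^{-\alpha}/2$. Then both quantities have order $L^{2-\alpha}$. The common scaling $1/\sqrt L$ gives $L^{3/2}$.

The geometric part of the proof is the next lemma. A map is $K$-bi-Lipschitz if it multiplies every distance by a factor in $[1/K,K]$.

\begin{lemma}[Distortion and Width Add]\label{lem:regions}
For $j=1,\dots,L$, let $\Phi_j$ be a $K_j$-bi-Lipschitz bijection of $\R^d$ that is affine on each part of a partition $\cP_j$ of $\R^d$ into at most $q$ convex sets. The itinerary of $x$ records, for each $j$, the part of $\cP_j$ containing $\Phi_{j-1}\circ\dots\circ\Phi_1(x)$. For all $d,L\ge1$, the number $R$ of itineraries satisfies
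\[
\log R\le C_d\Bigl(\sum_{j=1}^L\log K_j+\log(2qL)\log^{d-1}(2L)\Bigr).
\]
\end{lemma}

The usual estimate is $\log R\le L\log q$. Here the exponential rate per block does not depend on $q$. Lemma~\ref{lem:regions} is proved in Section~\ref{sec:regions}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\subsection{Covering Bound with the ReLU after the Addition}

\begin{theorem}[Moving or Deleting the Vines]\label{thm:post}
\leavevmode
\begin{enumerate}
\item[(a)] If $C\log W\le S\le(mL)^{2/3}$, then $\Ent(\Hpost)\asymp WS$, in whatever order the $s_j$ are arranged.
\item[(b)] For all choices of the $s_j$, we have $\VC(\Hpost)\asymp_d\VC(\Hchain)\asymp_d mL^2\log m$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:post}. To see the separation, fix $d$, $m$ and $1/2<\beta\le2/3$. Let $s_j=1/2$ for $j\le L^\beta$ and $s_j=1/L$ otherwise. As $L\to\infty$, Theorems~\ref{thm:lower}--\ref{thm:post} give
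\[
\Ent(\Hchain)=O(1),\qquad \Ent(\Hres)=\Theta(L^{2\beta}),\qquad \Ent(\Hpost)=\Theta(L^{1+\beta}).
\]
Reversing the order of the norms raises $\Ent(\Hres)$ to $\Theta(L^{1+\beta})$. Hence a covering bound that ignores the order of the blocks, or the endpoints of the vines, must in some cases lose a factor $L^{1/2-o(1)}$.

\subsection{Generalization Bound for ResNet}

\begin{theorem}[Generalization Gap]\label{thm:gen}
If \eqref{eq:range} holds, then for all $N\ge1$ and $0<\lambda\le3/4$,
\[
\Delta_{N,\lambda}(\Hres)\asymp_d\min\Biggl\{1,\sqrt{\frac mN\sum_{j=1}^Lj\,s_j}\Biggr\}.
\]
\end{theorem}

The upper bound follows from \eqref{eq:classic} and Theorem~\ref{thm:upper}. The lower bound follows from Lemma~\ref{lem:shatter} and Theorem~\ref{thm:lower}. Neither depends on $\lambda$, so in this range a constant margin improves the worst-case gap by at most a constant factor.

\subsection{Practical Implementation}

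The bound of \cite{hlt} is offered there as a reason for weight decay. For narrow networks with contractive branches, Theorem~\ref{thm:gen} points to a coefficient that grows linearly along the stem, because
\[
\sum_jj\,\|U_j\|\|V_j\|\le\frac12\sum_jj\bigl(\|U_j\|_F^2+\|V_j\|_F^2\bigr).
\]
When the ReLU follows the addition, Theorem~\ref{thm:post}(a) points to the usual uniform coefficient. These suggestions concern worst-case capacity, and we have not tested them experimentally.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Consequences of Shattering}\label{sec:shatter}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Take the shattered set as the sample. If a clipped shattering function lies within $1/4$ of a centre, their signs differ at no more than $n/9$ points. One centre therefore serves at most $\sum_{i\le n/9}\binom ni\le2^{2n/3}$ labellings, so $\Ent(\cH)\ge n/3$.

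Now draw $x$ uniformly from the shattered set, with an independent uniform label. Each shattering function has error $1/2$, and its ramp loss equals its $0$-$1$ loss. Let $Z_i$ be the sum of the labels observed at $x_i$. The function that fits the majority labels has empirical risk $1/2-\sum_i|Z_i|/(2N)$. With $\nu=N/n$ we have $\mathbb EZ_i^2=\nu$ and $\mathbb EZ_i^4\le\nu+3\nu^2$. H\"older's inequality gives $\mathbb E|Z_i|\ge\nu/\sqrt{1+3\nu}$, which proves the claim.
\end{proof}

\subsection{Covering Lower Bound for Networks with Residuals}\label{sec:lower}

Write the state as $(\xi,r,y,z)$, with $r\in\R^{d-3}$, and put $\xi_i=i/(2W)$. All inputs below have the form $(\xi_i,\tau e_p,0,0)$ with $1\le i\le W$ and $0<\tau\le1/2$, so they lie in the unit ball. The first tool looks up a stored number.

\begin{lemma}[Storage]\label{lem:store}
Let $J\subset\{1,\dots,W\}$ be an interval. Let $a_i\in[0,2]^{d-3}$ for $i\in J$, and put $a_i=0$ for $i\notin J$. Let $w$ be a vector in the $(y,z)$-plane with $|w|\le W^{-3}$. Any consecutive plain blocks with at least $2|J|+2$ hidden units in total can add $(a_i\cdot r)\,w$ to every state with $\xi=\xi_i$, $1\le i\le W$, and $\|r\|_1\le1$.
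\end{lemma}

\begin{proof}
For $k\in J\cup\{1+\max J\}$ put
\[
D_k=\sigma\Bigl(\xi-\xi_k+\frac1{4W}+\frac{(a_k-a_{k-1})\cdot r}{8W}\Bigr)-\sigma\Bigl(\xi-\xi_k+\frac1{4W}\Bigr).
\]
Note that $|(a_k-a_{k-1})\cdot r|\le2$. At $\xi=\xi_i$, both arguments are nonnegative if $k\le i$, and both are nonpositive if $k>i$. The sum therefore telescopes to $8W\sum_kD_k=a_i\cdot r$.

Give these units the output vectors $\pm8Ww$. They read only $(\xi,r)$ and write only to $(y,z)$, so they may be distributed among the blocks in any way. Their input weights have norm at most $2$. Divide these weights and the biases by $2m$, and multiply the output vectors by $2m$. Then the row norms of $V_j$ sum to at most $1$, and $\|U_j\|_F\le16m^{3/2}W^{-2}\le1/L$.
\end{proof}

The second tool reads many labels out of one number by an invertible recurrence. Let $\mu=5+\sqrt{26}$, so that $\mu^2=1+10\mu$, and let
\[
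f(u)=10\sigma(u)-10\sigma(-u)-20\sigma(u-\tfrac12)+20\sigma(-u-\tfrac12).
\]

\begin{lemma}[Orbits; cf.\ \cite{aa}]\label{lem:orbit}
Let $\omega\in\{-1,0,1\}^{\mathbb Z}$ satisfy $\omega_t=0$ for $t\le0$ and $\omega_1=1$. There is a real sequence $(\zeta_t)_{t\in\mathbb Z}$ with
\[
\zeta_{t+1}=\zeta_{t-1}+f(\zeta_t),\qquad|\zeta_t-\omega_t|\le\tfrac14\qquad\text{for all }t,
\]
and $\zeta_t=\zeta_1\mu^{t-1}$ for $t\le1$.
\end{lemma}

\begin{proof}
For $|u-\omega_t|\le1/4$ we have $f(u)=10\epsilon_t(u-\omega_t)$, where $\epsilon_t=1$ if $\omega_t=0$ and $\epsilon_t=-1$ otherwise. The map
\[
(\zeta_t)_t\longmapsto\bigl(\omega_t+\epsilon_t(\zeta_{t+1}-\zeta_{t-1})/10\bigr)_t
\]
preserves the ball $\|\zeta-\omega\|_\infty\le1/4$ and is a $1/5$-contraction. Its fixed point solves the recurrence. For $t\le0$ the recurrence is linear, with characteristic roots $\mu$ and $-1/\mu$. Boundedness as $t\to-\infty$ excludes the second root.
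\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the lower bound it suffices, by Remark~\ref{rem:plain}, to construct plain networks.

(1) \emph{Allocation of the blocks.} Form $\lfloor L/8\rfloor$ consecutive groups of eight blocks. In each group, call the first four or the last four blocks \emph{dynamic}, whichever have the larger sum of the $s_j$. The other four are \emph{storage} blocks. Divide the sequence of dynamic blocks greedily into runs $1,\dots,T$, each with $\sum s_j\in[64,65)$, and a remainder with sum below $64$. Blocks that receive no task have $g_j=0$.

In an odd run $y$ is active and $z$ is passive, and in an even run the roles are exchanged. Block $j$ of a run adds $\theta_jf(\text{active coordinate})$ to the passive coordinate, where the $\theta_j$ are proportional to the $s_j$ and sum to one over the run. Thus $\theta_j\le s_j/64$. This takes four rows of norm $1/2$ in $V_j$ and the single row $\theta_j(20,-20,-40,40)$ in $U_j$, whose norm is at most $s_j$. Each run performs one step of the recurrence in Lemma~\ref{lem:orbit}.

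(2) \emph{The shattered points.} Fix a group $g$, and let $t_g-1$ runs be complete before its storage blocks. Put $u_0=\lceil\log_\mu(4W^3)\rceil$ and $t=t_g$. The group is assigned the points
\[
x_{i,p,u}=\bigl(\xi_i,\ \tfrac12\mu^{t+u_0-u}e_p,\ 0,\ 0\bigr),\qquad (g-1)m<i\le gm,\quad 1\le p\le d-3,\quad t+u_0\le u\le T-1 .
\]
If this set is empty, its storage blocks are left idle.

Fix a labelling of all points. For each $(i,p)$, apply Lemma~\ref{lem:orbit} with $\omega_{T+1-u}$ equal to the label of $x_{i,p,u}$. This is allowed since $T+1-u\ge2$. Let $\zeta$ be the resulting orbit, and put $a_{i,p}=\zeta_1\in[3/4,5/4]$.

Let $\theta\in[0,1]$ be the fraction of run $t$ performed before the storage blocks of group $g$. These blocks have $4m\ge2m+2$ units. Use them as in Lemma~\ref{lem:store}, with
\[
w=2\mu^{-u_0-2}\,(1+10\theta\mu,\ \mu)
\]
in the (passive, active) coordinates of run $t$. Then $|w|\le4\mu^{-u_0}\le W^{-3}$.

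Follow the point $x_{i,p,u}$. The storage blocks of any other group have no net effect on it. Since $f(0)=0$, it reaches its own storage blocks with $y=z=0$. It leaves them with
\[
\zeta_1\mu^{t-u-2}(1+10\theta\mu,\ \mu)=\bigl(\zeta_{t-1-u}+\theta f(\zeta_{t-u}),\ \zeta_{t-u}\bigr),
\]
where we used $t-u\le0$. The rest of run $t$ turns the passive coordinate into $\zeta_{t+1-u}$, and the later runs continue along the orbit. At the end, the passive coordinate of run $T$ equals $\zeta_{T+1-u}$, which is within $1/4$ of the label. We take this coordinate as the output.

(3) \emph{The number of points.} Put $S_g=\sum_{j>8g}s_j$. The dynamic blocks after group $g$ have total norm bound at least $(S_g-4)/2$ and at most $65(T-t_g+2)$. Hence $T-t_g\ge S_g/130-3$. Also $\sum_gS_g\ge\sum_js_j(j/8-1)\ge M/8-L$. The number of points is therefore at least
\[
m(d-3)\sum_g(T-t_g-u_0)\ge c\,dmM-CW\log W .
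\]
Lemma~\ref{lem:shatter} gives the lower bound on $\Ent$.

(4) \emph{The upper bound.} Each block is $(1+s_j)$-Lipschitz. Subtract from every intermediate quantity its value at the input $0$. The centred quantities have norm at most $\rho=e^S$. Each ReLU becomes a map $h\mapsto\sigma(h+\beta)-\sigma(\beta)$, which vanishes at $h=0$ and is $1$-Lipschitz in both $h$ and the offset $\beta$. On $[-\rho,\rho]$ it is unchanged when $\beta$ is clipped to $[-2\rho,2\rho]$. The offset of the clipped output may be restricted in the same way.

Thus $\bar\cH$ is described by at most $3W$ weights and offsets in $[-2\rho,2\rho]$. Suppose two descriptions obeying the norm bounds differ by at most $\delta$ in each entry. Exchanging one block changes its output by at most $4\sqrt{dm}\,\rho\delta$, and the later blocks amplify this by at most $\rho$. The outputs therefore differ by at most $CW\rho^2\delta$. Choosing one description from each occupied cube of a grid with side $c/(W\rho^2)$ gives $\Ent(\cH)\le CW(S+\log W)$.

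For nondecreasing $s_j$ we have $M\ge LS/2$, so the two bounds match when $S\ge C\log W$. Finally, each member of $\Hchain$ is $2^{-L}$-Lipschitz, so eight constant functions cover the clipped class.
\end{proof}

\subsection{Bound on the Number of Itineraries}\label{sec:regions}

A \emph{$k$-disc} is a closed Euclidean ball in a $k$-dimensional affine subspace. A $0$-disc of any radius is a point. Let $\cP$ be a finite partition of $\R^d$ into convex sets, which need not be closed or full-dimensional. Define $n_k(\cP)$ as the maximum, over all $r>0$ and all balls $B$ of radius $r$, of the number of parts that contain a $k$-disc of radius $r$ centred in $B$.

Some part has interior, so $n_k(\cP)\ge1$. Also $n_0(\cP)=|\cP|$, and comparing volumes gives $n_d(\cP)\le2^d$. We need two more observations.
\begin{enumerate}
\item[(i)] For $t\ge1$, at most $(3t)^dn_k(\cP)$ parts contain a $k$-disc of radius $r$ centred in a given ball of radius $tr$. This is because $(3t)^d$ balls of radius $r$ cover that ball.
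\item[(ii)] Let $\Phi$ be a $K$-bi-Lipschitz bijection that is affine on each part of $\cP$. Then $\Phi\cP$ is a convex partition, and $n_k(\Phi\cP)$ and $n_k(\cP)$ differ by a factor of at most $(3K^2)^d$. Indeed, $\Phi$ maps a disc of radius $r$ inside a part onto an ellipsoid that contains a concentric disc of radius $r/K$. It maps a ball of radius $r$ into one of radius $Kr$. Now apply (i), and argue likewise for $\Phi^{-1}$.
\end{enumerate}
Write $\cP\vee\cQ$ for the common refinement of two partitions.

\begin{lemma}[Overlay]\label{lem:overlay}
For finite convex partitions $\cP,\cQ$ and $0\le k<d$,
\[
n_k(\cP\vee\cQ)\le C_d\bigl(n_k(\cP)\,n_{k+1}(\cQ)+n_k(\cQ)\,n_{k+1}(\cP)\bigr).
\]
\end{lemma}

\begin{proof}
After rescaling and translating, we must count the parts $A\cap A'$, with $A\in\cP$ and $A'\in\cQ$, that contain a $k$-disc of radius $1$ centred in the unit ball. Choose one such disc in each. All of them lie in the closed ball $B$ of radius $2$ about the origin.

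(1) \emph{A common transversal.} Put $\kappa=2^{-d/2}$, and let $E$ be the direction space of one of the discs. By the Cauchy--Binet formula, some projection $\pi$ onto $k$ coordinates has determinant of absolute value at least $\kappa$ on $E$. Its singular values are at most $1$, so
\begin{equation}\label{eq:trans}
|\pi u|\ge\kappa|u|\qquad(u\in E).
\end{equation}
At least a fraction $2^{-d}$ of the discs share the same $\pi$. Each of their projections fills at least a fraction $\kappa2^{-k}$ of $\pi B$. By averaging, some fibre $F$ of $\pi$ meets at least a fraction $8^{-d}$ of all the discs, each satisfying \eqref{eq:trans}. It suffices to count these discs. For $k=0$, simply take $F=\R^d$.

(2) \emph{Charging to the smaller section.} For a part $A$ of either partition, let $\delta(A)\le4$ be the diameter of $A\cap F\cap B$. By symmetry, we count only the pairs with $\delta(A)\le\delta(A')$. At most $n_k(\cP)$ parts $A$ occur. Fix one of them, put $\delta=\delta(A)$, and fix $a_0\in A\cap F\cap B$. We show that $A$ has at most $C_dn_{k+1}(\cQ)$ partners $A'$.

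If $\delta=0$, every partner contains $a_0$, so there is at most one. Otherwise let $D\subset A\cap A'$ be the chosen disc and take $a\in D\cap F$. Then $|a-a_0|\le\delta$. The convex set $A'\cap F\cap B$ contains $a$ and has diameter at least $\delta$. It therefore contains a segment $[a,a+\delta e/3]$, where $|e|=1$ and $\pi e=0$. Let $D'\subset D$ be the image of $D$ under the homothety with centre $a$ and ratio $\delta/4$. By convexity, $A'$ contains
\[
\tfrac12D'+\tfrac12[a,a+\delta e/3]=o+\{u+te:\ u\in E,\ |u|\le\delta/8,\ |t|\le\delta/12\},
\]
where $|o-a|\le\delta$.

Suppose $u\in E$ and $|u+te|\le\kappa\delta/24$. Applying $\pi$ and \eqref{eq:trans} gives $|u|\le\delta/24$, and then $|t|\le\delta/12$. So $A'$ contains a $(k+1)$-disc of radius $\kappa\delta/24$, centred within $2\delta$ of $a_0$. By (i), there are at most $(144/\kappa)^dn_{k+1}(\cQ)$ such parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
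A \emph{window} is an interval $I$ of block indices. Let $\Phi_I$ be the composition of its maps, and let $\cP_I$ be the partition of its input space by itineraries. The parts of $\cP_I$ are convex, and $\Phi_I$ is affine on each. Put $\Lambda(I)=\sum_{j\in I}\log K_j$ and $h_k(I)=\log n_k(\cP_I)$.

If $I$ consists of $I_1$ followed by $I_2$, then $\Phi_{I_1}\cP_I=(\Phi_{I_1}\cP_{I_1})\vee\cP_{I_2}$. Lemma~\ref{lem:overlay} and (ii) give, for $k<d$,
\begin{equation}\label{eq:merge}
h_k(I)\le\max_{i=1,2}h_k(I_i)+\max_{i=1,2}h_{k+1}(I_i)+C_d\bigl(1+\Lambda(I)\bigr).
\end{equation}

Put $\ell=\log(2L)$ and $b=\log(2qL)/\ell\ge1$. We prove by downward induction on $k$ that all windows satisfy
\begin{equation}\label{eq:ind}
h_k(I)\le C_d\bigl(\Lambda(I)+b\,\ell^{d-k}\bigr).
\end{equation}
The constant may grow at each of the $d$ steps. The case $k=d$ holds because $n_d\le2^d$.

Assume \eqref{eq:ind} for $k+1$, and let $|I|\ge2$. Choose a block such that the blocks of $I$ on either side of it have total weight at most $\Lambda(I)/2$. Cut $I$ on both sides of that block, and also at its midpoint. This yields at most four windows. Each is a single block, or has length at most $\lceil|I|/2\rceil$ and weight at most $\Lambda(I)/2$. At most three applications of \eqref{eq:merge} show that one of them, $I'$, satisfies
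\[
h_k(I)\le h_k(I')+C_d\bigl(\Lambda(I)+b\,\ell^{d-k-1}\bigr).
\]
Repeat with $I'$. After at most $\ell$ steps we reach a single block, for which $h_k\le\log q\le b\ell$. The weights of the windows that were cut sum to at most $2\Lambda(I)$. This proves \eqref{eq:ind} for $k$. The case $k=0$ is the lemma.
\end{proof}

\subsection{Matching Covering Bound for ResNet}\label{sec:upper}

An \emph{activation pattern} of a window records which of its $(m+d)|I|$ ReLU units have positive argument. One block realizes at most $q=(m+1)^d2^d$ patterns, since its $m$ inner units realize at most $\sum_{i\le d}\binom mi$. The inputs with a given pattern form a convex set, on which the block is affine.

Lemma~\ref{lem:regions} counts the patterns of one network. To bound the pseudo-dimension, we must also control how the set of patterns varies with the parameters.

\begin{lemma}\label{lem:count}
Let $\cH$ be any of the three spaces. Let $\eta_1,\dots,\eta_L\ge0$ and $Q\ge\log(mL)$, and write $\eta(I)=\sum_{j\in I}\eta_j$. Suppose that, for all parameters obeying the norm bounds, each window $I$ realizes at most $2^{\eta(I)+Q}$ patterns as its input ranges over $\R^d$. Then
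\[
\Pdim(\cH)\le C_d\,m\Bigl(\sum_jj\,\eta_j+QL\log L\Bigr).
\]
\end{lemma}

\begin{proof}
(1) \emph{Testing a pattern.} Given a pattern on $I$, replace each ReLU by the identity or by zero, as the pattern prescribes. The arguments of the units become affine functions of the input of $I$. Their coefficients are polynomials of degree at most $2|I|$ in the parameters of $I$, of which there are at most $3dm|I|$. By induction along the layers, an input has the given pattern exactly when these affine functions are positive or nonpositive as prescribed. By Lemma~\ref{lem:minors}, whether the pattern is realized is determined by the signs of at most $(mL)^{C_d}$ polynomials of degree at most $C_dL$.

(2) \emph{Counting sets of patterns.} Call the set of patterns realized on $I$ its \emph{type}. Let $\mathcal T(I)$ be the number of types that occur under the norm bounds. Suppose $I$ is split into $I_1$ and $I_2$, and fix their types. This leaves at most $2^{\eta(I)+2Q}$ candidate patterns on $I$. Step (1) and Lemma~\ref{lem:warren} give
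\[
\log\mathcal T(I)\le\log\mathcal T(I_1)+\log\mathcal T(I_2)+C_d\,m|I|\bigl(\eta(I)+Q\bigr).
\]
For a single block, first fix the signs of the minors of $(V_j\mid b_j)$. This leaves at most $q$ candidates, so two applications of Lemma~\ref{lem:warren} give $\log\mathcal T(\{j\})\le C_dmQ$.

Now halve $I$ repeatedly. The lengths of the windows that contain a given block sum to at most $3|I|$. There are $O(\log L)$ levels, and the windows on each level are disjoint. Hence
\begin{equation}\label{eq:types}
\log\mathcal T(I)\le C_d\,m|I|\bigl(\eta(I)+Q\log L\bigr).
\end{equation}

(3) \emph{Counting labellings.} Fix $n$ inputs and thresholds. Split the network into the nonempty windows $I_k=[2^k,2^{k+1})\cap[1,L]$. We have $2^k\eta(I_k)\le\sum_{j\in I_k}j\eta_j$. By \eqref{eq:types}, the logarithm of the number of ways to choose all their types is at most $C_dm(\sum_jj\eta_j+QL\log L)$. Fix these types.

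Suppose the patterns of all $n$ inputs on $I_0,\dots,I_{k-1}$ are also fixed. Their states on entering $I_k$ are then fixed polynomials in the earlier parameters. To find their patterns on $I_k$, it suffices to test each input against each member of the type of $I_k$. This requires the signs of at most $2mLn\,2^{\eta(I_k)+Q}$ polynomials of degree at most $2L$. They involve only the parameters up to the end of $I_k$, of which there are at most $6dm2^k$. By Lemma~\ref{lem:warren}, the logarithm of the number of outcomes is at most
\[
C_d\,m2^k\bigl(\eta(I_k)+Q+\log n\bigr).
\]

Once all patterns are fixed, the outputs are $n$ polynomials of degree at most $2L+1$. Comparing them with the thresholds adds $C_dmL(Q+\log n)$ to the logarithm. If all $2^n$ labellings occur, then summing over $k$ gives
\[
n\le C_d\,m\Bigl(\sum_jj\,\eta_j+QL\log L+L\log n\Bigr).
\]
If $n\le(mL)^2$, then $\log n\le2Q$. Otherwise the last term is at most $C_d\sqrt n\log n$, which is at most $n/2$ unless $n$ is bounded in terms of $d$. The lemma follows in each case.
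\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A block of $\Hres$ is the identity plus an $s_j$-Lipschitz map. By the contraction principle it is a bijection. It is $K_j$-bi-Lipschitz with $K_j=(1-s_j)^{-1}\le4^{s_j}$. Lemma~\ref{lem:regions}, applied to each window, verifies the hypothesis of Lemma~\ref{lem:count} with $\eta_j=C_ds_j$ and $Q=C_d\log(mL)\log^{d-1}L$. This proves the bound on $\Pdim$.

Under \eqref{eq:range}, this bound is $O_d(mM)$, and it bounds $\Ent$ by \eqref{eq:classic}. Theorem~\ref{thm:lower} supplies both lower bounds.
\end{proof}

\subsection{Covering Bound with the ReLU after the Addition}\label{sec:post}

In $\Hpost$, a sufficiently negative entry of $c_j$ resets a coordinate to zero without using any of the norm bound. Bit extraction can then reuse its coordinates while the signal shrinks, and amplification in earlier blocks can pay for the shrinkage.

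Let $Z_n(u)=\operatorname{dist}(nu,2\mathbb Z)$. Then $Z_n\circ Z_{n'}=Z_{nn'}$. On $[0,1]$ we have $Z_n(u)=\sum_{i=0}^{n-1}\gamma_i\sigma(u-i/n)$ with $|\gamma_i|\le2n$.

\begin{lemma}\label{lem:saw}
Let $n\in[4,W]$ be a power of four, and let $k\ge1$ satisfy $k\lceil n/m\rceil\le L/2$. Put $\Gamma=\prod_{j\le L/4}(1+s_j)$. Then $\Hpost$ shatters at least $cWk\log n$ points with margin $\Gamma W^{-2k-4}$.
\end{lemma}

\begin{proof}
Put $h=k\log_4n$ and $G=\lfloor m\lfloor L/4\rfloor/2\rfloor-1$. We use the $G(d-3)h\ge cWk\log n$ points
\[
x_{i,p,u}=\bigl(\xi_i,\ \tfrac124^{-u}e_p,\ 0,\ 0\bigr),\qquad1\le i\le G,\quad1\le p\le d-3,\quad0\le u<h .
\]
The map $Z_4$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Given a labelling, successive preimages therefore yield $a_{i,p}\in[0,1]$ such that, for every $u$, the value $Z_{4^{h-u}}(a_{i,p})$ lies in the first interval if $x_{i,p,u}$ has label $-1$, and in the second otherwise.

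In the first $\lfloor L/4\rfloor$ blocks take $g_j(x)=s_j\sigma(x)$, which is possible because $m\ge d$. The inputs are nonnegative, so they are multiplied by $\Gamma$. In the next $\lfloor L/4\rfloor$ blocks apply Lemma~\ref{lem:store} with $w=W^{-3}e_y$ and all biases multiplied by $\Gamma$, and then apply Remark~\ref{rem:plain}. Up to known additive constants, $z$ is now $0$ and $y$ is $\alpha\tau$, where
\[
\alpha=\Gamma W^{-3}/2,\qquad\tau=4^{-u}a_{i,p}\in[0,1].
\]

A \emph{stage} consists of $\lceil n/m\rceil$ blocks. It reads $y$ and adds to $z$ the quantity
\[
W^{-2}\alpha Z_n(\tau)=W^{-2}\sum_{l=0}^{n-1}\gamma_l\,\sigma(\alpha\tau-\alpha l/n).
\]
If the nonzero rows of $V_j$ are $e_y/\sqrt m$, then $\|U_j\|\le2nmW^{-2}\le1/L$. Choose the biases $c_j$ to keep both coordinates positive, except that the last block of the stage resets $y$ to $0$. We are back in the previous situation, with $y$ and $z$ exchanged and $(\alpha,\tau)$ replaced by $(W^{-2}\alpha,Z_n(\tau))$.

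After $k$ stages one coordinate equals a known constant plus $\frac12\Gamma W^{-2k-3}Z_{4^{h-u}}(a_{i,p})$. The remaining blocks are idle. Thresholding at the midpoint gives margin $\frac18\Gamma W^{-2k-3}\ge\Gamma W^{-2k-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
(a) The upper bound is in Theorem~\ref{thm:lower}. If $\sum_{j>L/4}s_j\ge S/2$, then $M\ge LS/8$, and that theorem also gives the lower bound.

Otherwise $\Gamma\ge2^{S/2}$, since $1+s\ge2^s$ on $[0,1]$. Let $n$ be the largest power of four not exceeding $(mL)^{1/3}$, and put $k=\lfloor S/(12\log W)\rfloor\ge1$. Since $S\le L/2$ and $Sn\le mL$,
\[
k\lceil n/m\rceil\le(S+Sn/m)/12\le L/2 .
\]
The margin in Lemma~\ref{lem:saw} is at least $2^{S/2}W^{-6k}\ge1$. Since $W\le(mL)^2$, we have $\log n\ge c\log W$, so at least $cWS$ points are shattered. Now apply Lemma~\ref{lem:shatter}.

(b) A window realizes at most $q^{|I|}$ patterns. Lemma~\ref{lem:count} with $\eta_j=\log q$ and $Q=\log(mL)$ gives both upper bounds. For the lower bound on $\Hpost$, use Lemma~\ref{lem:saw} with $k=\lfloor L/2\rfloor$ and $n$ the largest power of four not exceeding $m$.

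In $\Hchain$, multiplying every matrix by $\varepsilon>0$ and rescaling the biases multiplies $x_j$ by $\varepsilon^{2j}$. The norm bounds therefore do not affect the VC dimension. Repeat the last construction with only $p=1$ and without amplification. In a storage block, three hidden units copy $\xi$, $r_1$ and $y$, the last shifted to be positive. The other $m-3\ge m/4$ units serve as in Lemma~\ref{lem:store}. Each stage is a single block, and unused blocks copy the coordinates in use. This stores $cmL$ numbers and reads $cL\log m$ labels from each.
\end{proof}

\begin{remark}\label{rem:wide}
Some restriction on $d$ is necessary in Theorem~\ref{thm:upper}. If $d\ge L$, each stage in Lemma~\ref{lem:saw} can write to a fresh coordinate, leaving $d-k-2\ge d/4$ coordinates for $r$. No reset is needed, so the network is plain. Hence for $d\ge L$, Theorem~\ref{thm:post}(a) also holds for $\Hres$, and $\VC(\Hres)\ge cWL\log m$.
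\end{remark}

\section{Conclusion and Future Work}\label{sec:end}

Identity vines have no parameters, but they determine how many labels can be read out of the parameters of the stem. With a state of fixed dimension and vines attached as in \cite{hlt}, the cost per parameter is the sum of the norms of the later blocks, up to a polylogarithmic term. This gives the exact order of the log covering number, the VC dimension and the worst-case generalization gap. When the ReLU follows the addition, earlier blocks count as well.

Three cases remain open. The additive term in Theorem~\ref{thm:upper} grows rapidly with $d$, and we have not determined the transition between fixed $d$ and the range $d\ge L$ of Remark~\ref{rem:wide}. We do not know how far the condition $S\le(mL)^{2/3}$ in Theorem~\ref{thm:post}(a) can be relaxed. Finally, blocks of norm at least one need not be invertible, so Lemma~\ref{lem:regions} does not apply to them.

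\end{document}
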